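\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{The egalitarian cost of adjudicating water rights with few accounts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric rule adjudicates water rights along a linear river by keeping track of a single number. We study rules that keep $m$ numbers (accounts), with continuous updates and awards, and ask what fraction of its egalitarian share they can guarantee to each of $n$ agents, for all inflows. For each fixed $m$, the best guarantee is asymptotic to $\ln n/(m\,n^{1/m})$ as $n\to\infty$. An average of $m$ geometric rules comes asymptotically within a factor $m$ of it. We also find, for each $n$, a geometric rule with the highest guarantee in that family, and compute it for a five-country version of the Nile River.
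\end{abstract}

\newpage

\section{Introduction}

An agreement to share a river should be fair enough to be signed and simple enough to be administered. \citet{MM26} have proposed a family of rules that does very well on the second count. In their model, $n$ agents lie along a linear river, and some water enters it at each location. Under a \emph{geometric rule}, each agent keeps a fixed fraction of the water at its disposal and lets the rest run. They characterize these rules by three axioms: \emph{scale invariance}, \emph{upstream invariance} and \emph{partial-implementation invariance}. The last two imply that a single number, the water at hand, summarizes everything that has happened upstream. In particular, a geometric rule cannot tell water that has just entered the river from water that has flowed past a hundred agents.

This paper asks how much fairness is lost by keeping only that number, and how much a second or a third number would recover.

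Our yardstick is the \emph{egalitarian allocation}, which Lorenz dominates every other feasible allocation. The \emph{guarantee} of a rule is the largest fraction of its egalitarian share that each agent receives, whatever the inflows. Like the model itself, this measure requires no information about preferences.

We first price the axioms. Partial-implementation invariance costs nothing by itself, because the egalitarian rule satisfies it. Upstream invariance by itself lowers the best guarantee to about $1/\ln n$. The two together lower it to about $(\ln n)/n$. We obtain the exact value for each $n$, and a geometric rule that attains it.

Our main results concern the range between the last two figures. A rule \emph{uses $m$ accounts} if each agent receives $m$ real numbers from its upstream neighbor, updates them in view of its own inflow, reads its award from the result, and passes the numbers on. Updates and awards must be continuous. They need not be linear or monotonic, and they may vary with the location. We show that, for each fixed $m$, the best guarantee with $m$ accounts is
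\[
(1+o(1))\,\frac{\ln n}{m\,n^{1/m}}\qquad\text{as } n\to\infty .
\]
Thus, $m$ accounts do for $n$ agents what the best geometric rule does for $n^{1/m}$ agents, and no more. The upper bound is uniform in $m$, provided $n^{1/m}$ is large. An average of $m$ geometric rules comes asymptotically within a factor $m$ of it. Consequently, for each $a>1$, the number of accounts needed to guarantee the fraction $(\ln n)^{-a}$ is of order $\ln n/\ln\ln n$.

These losses arise when agents are many, as with towns on a river or farms on a canal. With five countries, as in our illustration for the Nile River, the best geometric rule secures more than 96\% of the guarantee available under upstream invariance.

Section 2 sets up the model. Section 3 states the results, and Section 4 contains the illustration. Section 5 discusses earlier work and what remains open. The proofs are in the Appendix.

\section{The model}

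We use the model of \citet{MM24,MM26}. The \textbf{agents} $N=\{1,\dots,n\}$, with $n\ge3$, are numbered in the direction of the flow. Given a \textbf{profile of inflows} $e\in\mathbb R^n_+$, an \textbf{allocation} is a vector $x\in\mathbb R^n_+$ such that $\sum_{i\le k}x_i\le\sum_{i\le k}e_i$ for each $k$, with equality for $k=n$. A \textbf{rule} $R$ selects an allocation $R(e)$ for each profile. We write
\[
\bar e_{k,l}=\frac{e_k+\dots+e_l}{l-k+1},\qquad H_n=1+\frac12+\dots+\frac1n .
\]
Under a rule $R$, the \textbf{disposable inflow} of agent $i$ is $d_i=e_i+\sum_{k<i}(e_k-R_k(e))$.

\subsection{Rules}

\textbf{Geometric rules}. For $\alpha\in[0,1]^{n-1}\times\{1\}$, let $R^\alpha_i(e)=\alpha_id_i$. That is,
\[
R_i^\alpha(e)=\alpha_i\sum_{k\le i}e_k\prod_{j=k}^{i-1}(1-\alpha_j).
\]
The \emph{single-parameter} rule $R^\gamma$ has $\alpha_i=\gamma$ for all $i<n$. The \emph{serial rule} has $\alpha_i=1/(n-i+1)$.

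\medskip
The next rule equalizes awards as far as the direction of the flow allows.

\textbf{Egalitarian rule}. Let $C$ be the greatest convex function on $\{0,\dots,n\}$ such that $C_k\le e_1+\dots+e_k$ for each $k$. Then $E_i(e)=C_i-C_{i-1}$.

\medskip
This is the isotonic regression of $e$, so that \citep[Chapter 1]{Barlow72}
\begin{equation}\label{maxmin}
E_i(e)=\max_{k\le i}\ \min_{l\ge i}\ \bar e_{k,l}.
\end{equation}
In any allocation, the sum of the $k$ smallest awards is convex in $k$ and at most $e_1+\dots+e_k$. It is therefore at most $C_k$. Hence $E(e)$ Lorenz dominates all allocations, in the spirit of \citet{Dutta89}.

Our last rule divides each inflow in inverse proportion to the number of locations it has visited.

\textbf{Harmonic rule}. For each $e$ and each $i\in N$,
\[
R^H_i(e)=\sum_{k\le i}\frac{e_k}{(i-k+1)\,H_{n-k+1}} .
\]

The \textbf{guarantee} of a rule is
\[
g(R)=\max\{c\ge0:\ R_i(e)\ge c\,E_i(e)\text{ for all }e\in\mathbb R^n_+\text{ and all }i\in N\}.
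\]
By Lorenz dominance, a rule also secures the fraction $g(R)$ of the maximum of every increasing, symmetric, concave and linearly homogeneous social welfare function.

\subsection{Axioms}

The first three axioms characterize the geometric rules \citep[Theorem 1]{MM26}.

\textbf{Scale invariance}. $R(\rho e)=\rho R(e)$ for all $e$ and all $\rho\ge0$.

\textbf{Upstream invariance}. For each $i$, the award $R_i(e)$ does not depend on $e_{i+1},\dots,e_n$.

\textbf{Partial-implementation invariance}. For each $e$ and each pair $i\le j$,
\[
R_j(e)=R_j(0,\dots,0,d_i,e_{i+1},\dots,e_n).
\]

We add a requirement that limits how much information travels down the river.

\textbf{Use of $m$ accounts}. There are subsets $M_0=\{\mu_0\},M_1,\dots,M_n$ of $\mathbb R^m$, and continuous maps $U_i:M_{i-1}\times\mathbb R_+\to M_i$ and $A_i:M_i\to\mathbb R_+$, such that, for each $e$ and each $i\in N$,
\[
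R_i(e)=A_i(\mu_i),\qquad\text{where }\mu_i=U_i(\mu_{i-1},e_i).
\]

Such a rule is upstream invariant. A geometric rule uses one account, namely $\mu_i=d_i$, and an average of $m$ geometric rules uses $m$. In general, the accounts need not represent quantities of water. Continuity makes their number meaningful, as one real number could otherwise encode all upstream inflows. We denote by $g_m(n)$ the supremum of $g(R)$ over the rules for $n$ agents that use $m$ accounts.

\section{The results}

\subsection{The guarantee of geometric rules}

We start with an elementary benchmark, which takes the two main axioms separately.

\begin{proposition}\label{bench}
The egalitarian rule, whose guarantee is $1$, satisfies partial-implementation invariance. The highest guarantee of an upstream invariant rule is $1/H_n$, and the harmonic rule attains it.
\end{proposition}

Imposing both axioms is far more costly.

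\begin{theorem}\label{geo}
The highest guarantee of a rule satisfying upstream invariance and partial-implementation invariance is the unique $c_n\in(0,1)$ such that the numbers
\[
p_i=c_n\max\left\{(1-c_n)^{i-1},\,\frac1i\right\},\qquad i\in N,
\]
add up to one. It is attained by the geometric rule with $\alpha_i=p_i/(p_i+\dots+p_n)$. As $n\to\infty$, $c_n\sim(\ln n)/n$.
\end{theorem}

The source of the loss is easy to describe. For all that agent $i$ can tell, its disposable inflow entered at its own location, in which case it is owed the guaranteed fraction of it. So every agent takes at least that fraction, and little water from a distant source reaches the mouth. For $n=100$, we have $1/H_n\approx0.193$ and $c_n\approx0.054$. The serial rule guarantees only $1/n$.

\subsection{Several accounts}

Our main impossibility result bounds what any continuous system of accounts can achieve.

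\begin{theorem}\label{upper}
For each $\varepsilon>0$ there is $K_0$ such that, for all $n$ and $m$ with $K=n^{1/m}\ge K_0$,
\[
g_m(n)\le(1+\varepsilon)\,\frac{\ln K}{K}.
\]
\end{theorem}

The idea is that a promise to distant agents must be remembered while it is being paid out. If it is paid out slowly, a smaller inflow can arrive in the meantime and create a second promise, at a shorter range, which must be remembered separately. Each repetition of this argument divides the range by about $\ln(1/c)/c$, where $c$ is the guarantee, and uses up one dimension. We count those dimensions by means of homology.

In the other direction, it is natural to devote one geometric rule to each range of distances.

\begin{proposition}\label{avg}
For any $n$ and $m$, let $K=n^{1/m}$, $\gamma=1-K^{-1/(K-1)}$ and $\gamma_j=\gamma K^{1-j}$. The average of $R^{\gamma_1},\dots,R^{\gamma_m}$ has a guarantee of at least $\gamma(1-\gamma)/m$. This bound equals $(1-o(1))\ln K/(mK)$ as $K\to\infty$, and it exceeds $1/(5m)$ if $m\ge\log_2n$.
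\end{proposition}

In particular, $\lceil\log_2n\rceil$ geometric rules come within a constant factor of the benchmark $1/H_n$. The average loses a factor $m$ with respect to Theorem \ref{upper} because it always splits an inflow equally among the accounts. For fixed $m$, that factor can be recovered by sending most of each inflow to the account that needs it.

\begin{theorem}\label{sharp}
For each fixed $m\ge1$,
\[
g_m(n)\sim\frac{\ln n}{m\,n^{1/m}}\qquad\text{as }n\to\infty .
\]
This guarantee is asymptotically attained by scale invariant rules.
\end{theorem}

Theorem \ref{upper} and Proposition \ref{avg} allow $m$ to grow with $n$, which yields the following.

\begin{corollary}\label{cor}
For each fixed $a>1$, the least $m$ such that $g_m(n)\ge(\ln n)^{-a}$ is $\Theta(\ln n/\ln\ln n)$ as $n\to\infty$.
\end{corollary}

\section{Application. The Nile River}

We take the inflows reported by \citet{MM26}. To obtain a linear river, we credit the Blue Nile to Sudan, as in \citet{MM24}. This leaves Ethiopia out, so the exercise is only an illustration.

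For $n=5$, the equation in Theorem \ref{geo} becomes $(1-c_5)^2=47c_5/60$. Hence $c_5\approx0.424$, and the parameters of the rule are $(c_5,c_5,20/47,5/9,1)$.

\begin{table}[H]
\centering
\begin{tabular}{lrrrrr}
\toprule
 & $e$ & Egalitarian & Harmonic & Best geometric & Serial\\
\midrule
Tanzania & 16.8 & 16.50 & 7.36 & 7.12 & 3.36\\
Uganda & 16.2 & 16.50 & 11.45 & 10.97 & 7.41\\
South Sudan & 17.6 & 17.60 & 15.94 & 13.83 & 13.28\\
Sudan & 53.3 & 26.65 & 44.76 & 39.99 & 39.93\\
Egypt & 0 & 26.65 & 24.38 & 31.99 & 39.93\\
\midrule
Guarantee & & 1 & 0.438 & 0.424 & 0.200\\
\bottomrule
\end{tabular}
\caption{Inflows and rights (km$^3$/year), and guarantees over all profiles.}
\end{table}

With five agents, additional accounts are worth little, as none could raise the guarantee above $1/H_5\approx0.438$. The choice within the geometric family matters much more. The best geometric rule more than doubles both the guarantee of the serial rule and the award that rule gives to Tanzania.

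\section{Discussion}

The axiomatic study of river sharing goes back to \citet{Ambec02}. Besides water rights, geometric rules have been studied for hierarchies \citep{Hougaard17}, pollution permits \citep{MM26b} and transfers across generations \citep{Algaba26}. We take the family as given and measure what its informational simplicity costs. Upstream invariance makes our problem one of online allocation. \citet{Kash14} and \citet{Banerjee26} study fairness in other online models. Policies that spend a fixed fraction of a stock are known to be nearly optimal in energy harvesting with i.i.d.\ arrivals \citep{Shaviv16}. Theorem \ref{geo} shows how differently they fare when every agent must be protected against every profile.

Measuring a mechanism by the dimension of its messages is a classical idea \citep{Mount74}, which \citet{Nisan06} apply to approximate efficiency. Our notion of accounts is essentially the continuous streaming model of \citet{Andersson25}, except that we require continuity of each update and award map. Theirs is the closest lower bound we know. They use the Borsuk--Ulam theorem to bound the memory needed to compute a given convolution exactly, and they note an extension to approximate computation by Lipschitz maps. For recurrences with a linear state, \citet{Song26} determines the order of the dimension needed to approximate a power-law kernel in forecast risk. Both arguments rest on the rank or the spectrum of a prescribed matrix. In Theorem \ref{upper} no output is prescribed: awards are constrained only by a lower bound and a budget, and the rule may be nonlinear, with any modulus of continuity.

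Two of our tools are borrowed. Approximating a power law by exponentials with geometrically spaced rates, as in Proposition \ref{avg}, is standard \citep[e.g.,][]{Beylkin05}. Following the level at which a cycle becomes a boundary, as we do to prove Theorem \ref{upper}, is the basic idea of persistent homology \citep{ELZ02}.

Our analysis has limits. The rule behind Theorem \ref{sharp} is nonlinear, and we establish its guarantee only for very long rivers. We do not know whether linear rules can improve asymptotically on Proposition \ref{avg} for fixed $m\ge2$. Nor have we determined how many accounts secure a small constant fraction of $1/H_n$: our bounds place that number between the orders $\ln n/\ln\ln n$ and $\ln n$.

\section{Appendix. Proofs of the results}

The following lemma is used throughout.

\begin{lemma}\label{local}
An upstream invariant rule has $g(R)\ge c\ge0$ if and only if $R_i(e)\ge c\,\bar e_{k,i}$ for all $e$ and all $k\le i$. In particular, if $R_i(e)=\sum_{k\le i}a_{ik}e_k$, then $g(R)=\min_{k\le i}(i-k+1)a_{ik}$, the minimum being over all pairs.
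\end{lemma}

\begin{proof}
By \eqref{maxmin}, $E_i(e)\le\max_{k\le i}\bar e_{k,i}$, with equality if $i=n$ or if $e_{i+1}$ is large enough. Raising $e_{i+1}$ does not change $R_i(e)$, which proves the first statement. For a linear rule, profiles with one positive inflow show that $a_{ik}\ge c/(i-k+1)$ is necessary. These inequalities are also sufficient, as they give $a_{ij}\ge c/(i-k+1)$ for $k\le j\le i$.
\end{proof}

\subsection*{Proof of Proposition \ref{bench}}

Fix $e$ and $i$, and let $C'$ be the convex function associated with $(0,\dots,0,d_i,e_{i+1},\dots,e_n)$. The cumulative inflow of this profile is $0$ at $l<i$, and $e_1+\dots+e_l-C_{i-1}$ at $l\ge i$. The convex function $\max\{C-C_{i-1},0\}$ lies below it, so $C'\ge C-C_{i-1}$. The reverse inequality holds at $i-1$, and at each $l\ge i$ with $C_l=e_1+\dots+e_l$, including $l=n$. Between consecutive such points, $C$ is affine and $C'$ is convex. Hence $C'=C-C_{i-1}$ from $i-1$ onwards, which is partial-implementation invariance.

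If $R$ is upstream invariant, Lemma \ref{local} gives $R_i(1,0,\dots,0)\ge g(R)/i$. Summing, $g(R)H_n\le1$. The same lemma gives $g(R^H)=1/H_n$. \qed

\subsection*{Proof of Theorem \ref{geo}}

Let $f(c)=c\sum_{i\in N}\max\{(1-c)^{i-1},1/i\}$. The sequence $i(1-c)^{i-1}$ is log-concave and starts at $1$, so it is at least $1$ exactly on an initial segment. Therefore,
\[
f(c)=\max_{1\le j\le n}\left\{1-(1-c)^j+c(H_n-H_j)\right\}.
\]
Thus $f$ increases strictly and continuously from $f(0)=0$ to $f(1)=H_n$, and $c_n$ is well defined.

Let $R$ satisfy both axioms, let $c=g(R)$, and let $e=(1,0,\dots,0)$. By partial-implementation invariance and Lemma \ref{local}, $R_i(e)\ge cd_i$. Hence $d_{j+1}\le(1-c)^j$ for $j<n$. On the other hand, $d_{j+1}=\sum_{i>j}R_i(e)\ge c(H_n-H_j)$. It follows that $f(c)\le1$, that is, $c\le c_n$.

Conversely, let $c=c_n$ and $D_k=p_k+\dots+p_n$. Then $D_k=1-\sum_{j<k}p_j\le(1-c)^{k-1}$. The rule in the statement has coefficients $a_{ik}=p_i/D_k$. The function $k\mapsto(1-c)^{k-1}/(i-k+1)$ is log-convex on $[1,i]$, so its maximum is attained at an endpoint and equals $p_i/c$. Hence $a_{ik}\ge c/(i-k+1)$, and Lemma \ref{local} applies.

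Finally, $c_n\sim(\ln n)/n$ follows from the case $m=1$ of Theorem \ref{upper} and Proposition \ref{avg}, whose proofs do not use the present theorem. \qed

\subsection*{Proof of Theorem \ref{upper}}

Fix an integer $T\ge10$ and a number $0<c\le T^{-3T^2}$. Let
\[
\Lambda=\ln(1/c),\qquad \kappa=\frac{(T+1)(T+2)}{(T-1)(T-4)} .
\]
We prove that, if $R$ uses $m$ accounts and $g(R)>c$, then
\begin{equation}\label{goal}
n\le\kappa^{m+1}(\Lambda/c)^m .
\end{equation}
This suffices. Indeed, choose $T$ with $\kappa^2<1+\varepsilon$, and let $c=(1+\varepsilon)\ln K/K$. For large $K$ we have $c\le T^{-3T^2}$ and $\Lambda\le\ln K$, so \eqref{goal} would give $K\le\kappa^2\Lambda/c<K$.

We use singular chains with coefficients modulo $2$. A cycle \emph{bounds in} a set if it is the boundary of a chain in that set. We need three standard facts.

\begin{itemize}
\item[(F1)] A homotopy between maps $\phi$ and $\psi$ yields a prism operator $\Pi$ with $\partial\Pi+\Pi\partial=\phi+\psi$. The chain $\Pi z$ lies in the set swept out by $z$ \citep[proof of Theorem 2.10]{Hatcher02}.
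\item[(F2)] Let $z$ and $z'$ be chains in open sets $V$ and $V'$, respectively, such that $z+z'$ bounds in $V\cup V'$. Then there is a chain $z''$ in $V\cap V'$ such that $z+z''$ bounds in $V$; in particular, $\partial z''=\partial z$. Indeed, by \citet[Proposition 2.21]{Hatcher02}, $z+z'=\partial u+\partial u'$ with $u$ in $V$ and $u'$ in $V'$. Take $z''=z+\partial u=z'+\partial u'$.
\item[(F3)] Every $m$-cycle in an open subset of $\mathbb R^m$ bounds in that subset \citep[Proposition 3.29]{Hatcher02}.
\end{itemize}

\noindent\textbf{Step 1. States and promises.}
We only use inflows in $[0,1]$, so the set of states that can be reached at each location is compact. By the Tietze theorem, we extend $U_i$ and $A_i$ from the reachable states to continuous maps $\mathbb R^m\times[0,1]\to\mathbb R^m$ and $\mathbb R^m\to\mathbb R_+$. Any state $\mu\in\mathbb R^m$ at location $t$, together with a \emph{continuation} $(e_{t+1},\dots,e_n)\in[0,1]^{n-t}$, now determines awards $x_t,\dots,x_n$. Let
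\[
W_t(\mu)=\max\Big\{\sum_{i\ge t}x_i-\sum_{i>t}e_i\Big\},
\]
where the maximum is over continuations. This function is continuous, and it equals the disposable inflow at reachable states. For every $\mu$ and every $b\in[0,1]$,
\begin{equation}\label{W}
W_{t+1}(U_{t+1}(\mu,b))\le W_t(\mu)-A_t(\mu)+b .
\end{equation}

Let $\eta=c^{2m+1}$. Let $X_t$ be the set of states at $t$ such that, for every continuation,
\[
x_i>\frac{c\,e_k}{i-k+1}\qquad\text{whenever } t<k\le i\text{ and }e_k\ge\eta .
\]
It contains the reachable states, by Lemma \ref{local}. For $k\le t$ and $b\in[\eta,1]$, let $P^{k,b}_t$ be the set of states in $X_t$ such that, for every continuation,
\[
x_i>\frac{c\,b}{i-k+1}\qquad\text{for all } i\ge t .
\]
These states honor the promise created by an inflow $b$ at $k$. In particular, $U_k(X_{k-1},b)\subseteq P^{k,b}_k$. As continuations form a compact set, $X_t$ and $P_t^{k,b}$ are open. Both families are \emph{invariant}: any inflow in $[0,1]$ maps the set at $t$ into the set at $t+1$.

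Given an invariant family of open sets $O_t\subseteq X_t$, defined from some location onwards, let
\[
L_t(w)=O_t\cup\{\mu\in X_t:W_t(\mu)<w\}.
\]
By \eqref{W}, an inflow $b$ maps $L_t(w)$ into $L_{t+1}(w+b)$. We \emph{transport} chains downstream with the maps $U_t(\cdot,0)$, and use the same letter for a chain and its images. A cycle that bounds in $L_t(w)$ thus bounds in $L_{t'}(w)$ for all $t'\ge t$.

\medskip
\noindent\textbf{Step 2. Barriers.}
A \emph{barrier} of degree $d\ge0$, length $\ell\ge1$ and heights $(S,s)$, where $c^{2d+2}\le s<S\le1$, consists of a location $1\le p\le n-\ell$, a family $(O_t)_{t\ge p}$ as above, a \emph{floor} $a\in\mathbb R$, and a $d$-cycle $y$ in $L_p(a)$, such that
\[
y\text{ bounds in }L_p(a+S),\qquad y\text{ does not bound in }L_{p+\ell}(a+s).
\]
Its \emph{rate} is $\ln(S/s)/\ell$, and it is \emph{tall} if $\ln(S/s)\ge1$. A \emph{filling} is a chain with boundary $y$. We record three properties.

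\begin{itemize}
\item[(B1)] If a barrier has length $\ell$ and rate at most $\rho$, then for each integer $1\le\ell'\le\ell/T$ there is a barrier of the same degree with length $\ell'$ and rate at most $(1+1/T)\rho$.
\end{itemize}
To see this, let $J=\lfloor\ell/\ell'\rfloor\ge T$ and $S_j=S(s/S)^{j/J}$. The statement ``$y$ bounds in $L_{p+j\ell'}(a+S_j)$'' is true for $j=0$ and false for $j=J$. A step at which it turns from true to false gives a barrier whose rate is at most $\rho\ell/(J\ell')\le(1+1/T)\rho$.

For the other two properties, fix $k>p$ and $b\in[\eta,1]$. For $t\ge k$, let
\[
G_t=P^{k,b}_t\cup L_t(a+b).
\]
These open sets are preserved by transport.

\begin{itemize}
\item[(B2)] If $z$ is a filling in $L_{k-1}(w)$, there is a filling $z^b$ in $G_k$ such that $z+z^b$ bounds in $L_k(w+b)$.
\item[(B3)] For $k\le t<t'$, transport maps $G_t\cap L_t(w)$ into $L_{t'}(\max\{a+b,\,w-D\})$, where $D=\sum_{i=t}^{t'-1}cb/(i-k+1)$.
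\end{itemize}
For (B2), let the inflow at $k$ vary from $0$ to $b$. This is a homotopy from $\phi=U_k(\cdot,0)$ to $\psi=U_k(\cdot,b)$. Set $z^b=\psi z+\Pi y$. The first term lies in $P_k^{k,b}$ and the second in $L_k(a+b)$. By (F1), $\phi z+z^b=\partial\Pi z$, and $\Pi z$ lies in $L_k(w+b)$. For (B3), the claim is clear for points of $L_t(a+b)$, a set that includes $O_t$. Any other point of $G_t\cap L_t(w)$ lies in $P_t^{k,b}$ and has $W_t<w$, so \eqref{W} applies.

\medskip
\noindent\textbf{Step 3.} \emph{If $n\ge T$, there is a tall barrier of degree $0$ and rate at most $\kappa\Lambda/n$.}

Take $p=1$, $\ell=\lfloor(1-1/T)n\rfloor$, $O_t=P_t^{1,1}$, $S=1$ and $a=s=c/(2T)$. Let $y$ be the sum of the two states reached with $e_1=0$ and $e_1=1$. The former has $W_1=0$ and the latter is in $O_1$. Letting $e_1$ vary joins them within $L_1(a+1)$.

At a state in $O_{1+\ell}$, each of at least $n/T$ remaining agents receives more than $c/n$, even with no further inflow. Hence $W_{1+\ell}>c/T=a+s$ there. So $L_{1+\ell}(a+s)$ is the union of two disjoint open sets, each containing one point of $y$, and $y$ does not bound in it. The rate is
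\[
\frac{\Lambda+\ln(2T)}{\ell}\le\frac{(1+1/T)\Lambda}{(1-2/T)n}\le\frac{\kappa\Lambda}{n}.
\]

\medskip
\noindent\textbf{Step 4.} \emph{If there is a tall barrier of degree $d\le m-2$ and rate at most $\rho\le c/T^4$, there is a tall barrier of degree $d+1$ and rate at most $\kappa\Lambda\rho/c$.}

Let
\[
h=\left\lfloor\frac{(T-4)\,c}{T(T+1)(T+2)\,\rho}\right\rfloor .
\]
The number being rounded is at least $T$, so rounding retains at least the fraction $1-1/T$ of it. This gives $T^2h\ge c/(\kappa\rho)$. It is therefore enough to find a tall barrier of degree $d+1$ and rate at most $\Lambda/(T^2h)$.

The given barrier is tall, so its length is at least $1/\rho$. Also, $(T+2)T^2h\le Tc/\rho\le1/(T\rho)$. By (B1), there is a barrier of degree $d$ and length $\ell=(T+2)T^2h$ with $\ln(S/s)\le(T-4)c$. We work with this barrier. As $c\le T^{-2}$,
\begin{equation}\label{flat}
S-s\le(T-3)\,cs .
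\end{equation}

Fix a filling $z$ in $L_p(a+S)$, and let $Z_t=L_t(a+S+cs)$. Say that a level $w$ is \emph{attained at $t$} if there is a filling $z^*$ in $L_t(w)$ such that $z+z^*$ bounds in $Z_t$. For $0\le j\le T^2$, let
\[
t_j=p+2T^2h+jTh,\qquad w_j=a+S-j(S-s)/T^2 .
\]
The level $w_0$ is attained at $t_0$, by $z$ itself. The level $w_{T^2}=a+s$ is not attained at $t_{T^2}=p+\ell$. Fix $j$ such that $w_j$ is attained at $t_j$, by a filling $z^*$, while $w_{j+1}$ is not attained at $t_{j+1}$.

Apply (B2) to $z$, with $k=t_j-T^2h$ and $b=s$, to obtain a filling $z^s$ in $G_k$. Let $L'_t(w)$ be the sets associated with the invariant family $O_t\cup P_t^{k,s}$. For $w\ge a+s$, we have $L'_t(w)=L_t(w)\cup G_t$. The $(d+1)$-cycle $z+z^s$ lies in $L'_k(a+S)$ and bounds in $L'_k(a+S+s)$. We distinguish two cases.

\emph{Case 1: $z+z^s$ does not bound in $L'_{t_j}(a+S+cs)$.} Then it defines a barrier with floor $a+S$, length $T^2h$ and heights $(s,cs)$. This barrier is tall, and its rate is $\Lambda/(T^2h)$.

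\emph{Case 2: $z+z^s$ bounds in $L'_{t_j}(a+S+cs)=Z_{t_j}\cup G_{t_j}$.} By (F2), there is a filling $z'$ in $G_{t_j}$ such that $z+z'$ bounds in $Z_{t_j}$. The $(d+1)$-cycle $z^*+z'$ lies in $L'_{t_j}(w_j)$. It bounds in $Z_{t_j}$, which is contained in $L'_{t_j}(w_j+Tcs)$ by \eqref{flat}.

Let $\theta=cs/T^2$. We claim that $z^*+z'$ does not bound in $L'_{t_j+h}(w_j+\theta)$. Otherwise, (F2) gives a filling $z''$ in $L_{t_j+h}(w_j+\theta)\cap G_{t_j+h}$ such that $z^*+z''$ bounds in $L_{t_j+h}(w_j+\theta)\subseteq Z_{t_j+h}$. Then $z+z''$ also bounds in $Z_{t_j+h}$. Now transport $z''$ to $t_{j+1}$. The sum in (B3) has $(T-1)h$ terms, each with denominator at most $(T+1)Th$. By \eqref{flat},
\[
D\ge\frac{T-1}{T(T+1)}\,cs\ge\frac{T-2}{T^2}\,cs\ge\theta+\frac{S-s}{T^2}.
\]
Thus $z''$ lands in $L_{t_{j+1}}(w_{j+1})$, contrary to the choice of $j$.

Hence $z^*+z'$ defines a barrier with floor $w_j$, length $h$ and heights $(Tcs,cs/T^2)$. It is tall, and its rate is $3\ln T/h\le\Lambda/(T^2h)$.

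In both cases the new heights lie in $[c^2s,s]\subseteq[c^{2d+4},1]$, as the definition requires.

\medskip
\noindent\textbf{Step 5.} \emph{Every tall barrier of degree $m-1$ has a rate greater than $c/\kappa$.}

Suppose that $z$ is a filling in $L_t(a+v)$, where $p<t<p+\ell$ and $s\le v\le S$. Let $k=t$ and $b=v/(1+c)\ge\eta$. Applying (B2) to a filling transported from $p$ to $t-1$, we obtain a filling $z'$ in $G_t$. The cycle $z+z'$ has degree $m$, so it bounds in $L_t(a+v)\cup G_t$ by (F3). By (F2), there is a filling in $L_t(a+v)\cap G_t$. As $v-cb=b$, (B3) transports it into $L_{t+1}(a+b)$.

Start with $v=S$ at $t=p+1$, and iterate. By the definition of a barrier, $v$ must stay above $s$ up to location $p+\ell$. Hence $S(1+c)^{1-\ell}>s$. Since $\ln(1+c)\ge c/(1+c)$ and $\ln(S/s)\ge1$, this gives $\ell<(2+1/c)\ln(S/s)$. So the rate exceeds $c/(1+2c)\ge c/\kappa$.

\medskip
\noindent\textbf{Conclusion.}
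Suppose that \eqref{goal} fails, and let $\rho_d=(\kappa\Lambda/n)(\kappa\Lambda/c)^d$. Then $n\ge T$ and $\rho_{m-1}<c/\kappa$. Moreover, $\rho_d<c^2\le c/T^4$ for $d\le m-2$. Steps 3 and 4 yield a tall barrier of degree $m-1$ and rate at most $\rho_{m-1}$, which contradicts Step 5. \qed

\subsection*{Proof of Proposition \ref{avg}}

Fix $k\le i$ and let $t=i-k+1$. Choose $j\in\{1,\dots,m\}$ such that $u=tK^{1-j}\in[1,K]$. By Bernoulli's inequality, $(1-\gamma_j)^t\ge(1-\gamma)^u$. The coefficient $a_{ik}$ of the average therefore satisfies
\[
t\,a_{ik}\ge\frac{t\gamma_j(1-\gamma_j)^{t}}{m}\ge\frac{\gamma(1-\gamma)}{m}\;u(1-\gamma)^{u-1}.
\]
The function $u(1-\gamma)^{u-1}$ is log-concave and equals $1$ at $u=1$ and at $u=K$. It is thus at least $1$ in between, and Lemma \ref{local} gives the bound. As $K\to\infty$, $\gamma\sim\ln K/K$. If $m\ge\log_2n$, then $1<K\le2$, so $\exp(-1)\le1-\gamma\le1/2$ and $\gamma(1-\gamma)>1/5$. \qed

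\subsection*{Proof of Theorem \ref{sharp}}

In view of Theorem \ref{upper}, we only have to construct the rules. Fix $m$, and let $n$ be sufficiently large in terms of $m$. Set
\[
K=n^{1/m},\qquad\lambda=\ln K,\qquad B=\lambda^{3m+3},\qquad\gamma=\frac{\lambda-\sqrt\lambda}{K},\qquad\gamma_j=\gamma K^{1-j}.
\]

\noindent\textbf{The rule.}
A state is a vector of balances $y\in\{0\}\cup\mathbb R^m_{++}$, initially $0$. Let $q_0=1$ and $q_m=0$. For $1\le j<m$, let
\[
q_j(y)=\min\{1,\,B^2y_j/y_{j+1}\},\qquad q_j(0)=0 .
\]
For $1\le j\le m$, let $Q_j=\max\{q_j,\dots,q_m\}$, and set $Q_{m+1}=0$. Account $j$ pays out at the rate
\begin{equation}\label{haz}
h_j(y)=\gamma_j\big(1+\lambda^{3j}Q_j(y)\big)\le\frac{B}{\lambda K^j}\le\frac12 .
\end{equation}
An agent with inflow $b$ who receives the state $y$ updates it to $y'$ in two stages:
\begin{align*}
\tilde y_j&=(1-h_j(y))\,y_j+b/\lambda,\\
y'_j&=\tilde y_j+(1-m/\lambda)\,b\;q_{j-1}(\tilde y)\prod_{l=j}^{m-1}\big(1-q_l(\tilde y)\big).
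\end{align*}
The agent is awarded $\sum_jh_j(y')y'_j$, except that agent $n$ is awarded $\sum_jy'_j$.

The first stage deducts the previous award and gives each account a small part of the inflow. The second distributes the rest of the inflow, with weights that add up to one. Hence the balances add up to the disposable inflow, and we obtain a rule. It is scale invariant. The maps are continuous, since the $q_j$ are continuous on $\mathbb R^m_{++}$ and, at the origin, they only enter through bounded coefficients of terms that vanish. So the rule uses $m$ accounts.

\medskip
\noindent\textbf{Preliminary estimates.}
Fix $e$ and $k\le i$, let $t=i-k+1$, and normalize $e_k+\dots+e_i=1$. By Lemma \ref{local}, it suffices to show that the award of agent $i$ satisfies
\begin{equation}\label{target}
x_i\ge(1-7m/\lambda)\,\gamma/t .
\end{equation}
For $k\le u\le i$, let $\tilde y(u)$ and $y(u)$ be the vectors computed by agent $u$, and let $\sigma_u=e_k+\dots+e_u$. Let $j\in\{0,\dots,m\}$ be the largest index with $t\ge K^j/B$. Write $Q=Q_{j+1}(y(i))$ and $\xi=\lambda^{3j}Q$.

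For $l>j$, \eqref{haz} gives $th_l\le1/\lambda$. Between $k$ and $i$, account $l$ thus retains at least the fraction $1-1/\lambda\ge1/2$ of any balance or deposit. In particular,
\begin{equation}\label{keep}
y_l(u)\ge\sigma_u/(2\lambda)\qquad(l>j).
\end{equation}
We also have
\begin{equation}\label{mono}
q_l(y(u))\le2Q\quad\text{and}\quad q_l(\tilde y(u))\le4Q\qquad(l>j).
\end{equation}
To check this, we may assume that $l<m$ and $y(u)\ne0$. With $b=1-\sigma_u$,
\[
\frac{y_l(i)}{y_{l+1}(i)}\ge\frac12\cdot\frac{y_l(u)+b/\lambda}{y_{l+1}(u)+b}\ge\frac12\min\left\{\frac{y_l(u)}{y_{l+1}(u)},\frac1\lambda\right\},
\]
so $Q\ge q_l(y(i))\ge q_l(y(u))/2$. Next, $y_l(u)\ge\tilde y_l(u)$ and $y_{l+1}(u)\le\tilde y_{l+1}(u)+e_u\le\tilde y_{l+1}(u)+\lambda\tilde y_l(u)$. Hence $1/q_l(y(u))\le1/q_l(\tilde y(u))+1\le2/q_l(\tilde y(u))$, which proves \eqref{mono}.

\medskip
\noindent\textbf{Case 1:} $j\ge1$ and $t(1+1/\lambda+2\xi)\le(1+3/\lambda)K^j$. This includes $j=m$, as then $\xi=0$ and $t\le K^m$.

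Let $\bar h=\gamma_j(1+1/\lambda+2\xi)$ and $\theta=1/(4B^2\lambda^{3j+2})$. Note that $\bar h\le4\lambda^{3m+1}/K\le1/\lambda$. We show by induction that
\[
y_j(u)\ge\theta\sigma_u(1-\bar h)^{u-k}.
\]
Each inflow $e_u$ adds at least $e_u/\lambda\ge\theta e_u$ to account $j$, so we only need to check what remains after a payment. If $y_j(u)\ge2\theta\sigma_u$, at least $\theta\sigma_u$ remains. Otherwise $q_j(y(u))\le\lambda^{-3j-1}$, by \eqref{keep} if $j<m$ and trivially if $j=m$. Together with \eqref{mono}, this gives $h_j(y(u))\le\bar h$ and completes the induction.

Now $t\bar h\le\lambda-\sqrt\lambda+3\le\lambda$, so
\[
(1-\bar h)^t\ge\exp(-t\bar h-t\bar h^2)\ge\exp(\sqrt\lambda-4)/K .
\]
As $\exp(\sqrt\lambda)$ outgrows every fixed power of $\lambda$,
\[
x_i\ge\gamma_jy_j(i)\ge\gamma K^{-j}\theta\exp(\sqrt\lambda-4)\ge\gamma K^{-j}B\ge\gamma/t .
\]

Outside Case 1, we have $j<m$ and $t(1+2\xi)\ge K^j$. If, in addition, $\xi\le1/\lambda$, then $t\ge K^j$. Both inequalities are trivial for $j=0$. For $j\ge1$, they follow from the failure of the inequality defining Case 1.

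\medskip
\noindent\textbf{Case 2:} Case 1 does not hold and $\xi>1/\lambda$. By \eqref{keep},
\[
x_i\ge h_{j+1}(y(i))\,y_{j+1}(i)\ge\gamma K^{-j}\lambda^2\xi/2\ge\gamma K^{-j}(1+2\xi)\ge\gamma/t .
\]

\noindent\textbf{Case 3:} Case 1 does not hold and $\xi\le1/\lambda$. Here $t\ge K^j$, $Q\le1/\lambda$ and $x_i\ge\gamma K^{-j}y_{j+1}(i)$. We are done if $y_{j+1}(i)\ge1$ or, by \eqref{keep}, if $t\ge2\lambda K^j$. Assume that neither holds. Then $\tilde y_{j+1}(u)\le y_{j+1}(u)\le2$ for $k\le u\le i$.

Call $u$ \emph{bad} if $e_u>0$ and $q_j(\tilde y(u))<1$. There are no bad agents if $j=0$. If $j\ge1$, a bad agent has $\tilde y_j(u)<2/B^2$. Cut $\{k,\dots,i\}$ into at most $3\lambda B$ blocks of at most $\lceil K^j/B\rceil$ consecutive agents. By \eqref{haz}, account $j$ retains at least half of each deposit within a block. Looking at the last bad agent of a block, we see that the bad inflows of that block add up to at most $4\lambda/B^2$. So all bad inflows add up to at most $12\lambda^2/B\le1/\lambda$.

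By \eqref{mono}, every other agent deposits in account $j+1$ at least the fraction $(1-m/\lambda)(1-4/\lambda)^m\ge1-5m/\lambda$ of its inflow. Therefore,
\[
y_{j+1}(i)\ge(1-1/\lambda)^2(1-5m/\lambda)\ge1-7m/\lambda,
\]
which gives \eqref{target}. As $\gamma\sim\ln K/K=\ln n/(m\,n^{1/m})$, the proof is complete. \qed

\subsection*{Proof of Corollary \ref{cor}}

Suppose that $g_m(n)\ge(\ln n)^{-a}$. By Theorem \ref{upper} with $\varepsilon=1$, either $K<K_0$ or $2\ln K/K\ge(\ln n)^{-a}$. For large $n$, both imply $K\le(\ln n)^{a+1}$, that is, $m\ge\ln n/((a+1)\ln\ln n)$.

Conversely, let $m=\lceil\ln n/((a-1)\ln\ln n)\rceil$. Then $K\to\infty$, $K\le(\ln n)^{a-1}$ and, for large $n$, $m\le\ln n$. Proposition \ref{avg} then gives $g_m(n)\ge1/(mK)\ge(\ln n)^{-a}$. \qed

\end{document}
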